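# Limit Laws of Policy Gradient for Log-Growth Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what policy gradient converges to when it is run on the raw sample gradients of the log-growth cost $J(K)=\mathbb E\log|1+BK|$, where $B\in[b_{\min},b_{\max}]$ is a random actuation gain. Every minimizer lies in $\Lambda=[-1/b_{\min},-1/b_{\max}]$. Projected onto $\Lambda$, with vanishing steps, the iterates converge in law to the *uniform distribution on $\Lambda$*, for every positive Lipschitz noise density. On an interior subinterval the limit has an explicit, strictly log-convex density that does not depend on the step or batch sizes. In particular, on a basin centered at the optimum, the algorithm ends stochastically farther from the optimum than a uniform random guess. The cause is a conjugacy: the drift of the iteration and the intensity of its jumps are the real and imaginary parts of one analytic function. The proof gives the limit law in closed form for general scalar projected Robbins–Monro schemes with balanced Cauchy tails. We also show that the critical smoothing level for convergence is the step size divided by the batch size, and that without projection the gain spreads over the whole line.

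## 1. Introduction

### 1.1. The problem and the core difficulty

The plant $X_{t+1}=a(X_t+B_tU_t)$, with i.i.d. gains $B_t$ of density $\rho$, is the basic model of control capacity [20]. Under the feedback $U_t=KX_t$, its state grows at the exponential rate $\log|a|+J(K)$, where
$$J(K)=\mathbb E\log|1+BK|.$$
Each transition reveals $B_t$, so one can try to minimize $J$ by projected mini-batch policy gradient on an interval $I$:
$$K_{n+1}=\Pi_I\Big[K_n-\frac{\alpha_n}{N_n}\sum_{i=1}^{N_n}\psi(B_{n,i};K_n,\varepsilon_n)\Big],\qquad \psi(B;K,\varepsilon)=\frac{B(1+BK)}{(1+BK)^2+\varepsilon^2}.\tag{1.1}$$
The choice $\varepsilon_n=0$ is plain policy gradient.

Pan, Shen, Zhang, Chen and Guan [18] observed that at an optimal gain $K^*$ the pole of $\psi(\cdot\,;K^*,0)$ lies inside the support of $\rho$, so the sample gradient is not integrable. They avoided this difficulty by smoothing and by a density-weighted pairing of samples. We ask about the algorithm they set aside: *where does plain policy gradient go, and how much does it learn about $K^*$?*

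One should not expect convergence to a point, because the sample gradient has Cauchy tails. One might still expect the iterates to gather near $K^*$. For example, if $x_{n+1}=x_n-\alpha_n(x_n+\zeta_n)$ with centered Cauchy noise $\zeta_n$, the limit is a Cauchy law peaked at the root. We show that in log-growth control there is no such peak, however sharp the minimum of $J$.

### 1.2. State of the art and its limits

For the estimator $\psi$, the results of [18] are the variance asymptotics $\Theta(1/\varepsilon)$ (Theorem 4.1 there) and an experiment in which it makes no progress (Figure 3 there). Neither determines the behavior of the iterates.

**Heavy-tailed stochastic approximation.** Limit laws under infinite variance go back to Krasulina [13] and were developed by Wang et al. [21] and by Blanchet, Mijatović and Yang [5]. These results concern tail index in $(1,2)$. There the iterates reach the root, and their rescaled errors have a stable limit. For infinite-mean noise, He [10] and Armacki et al. [4] obtain convergence after clipping or a similar nonlinearity. Our setting is the unmodified recursion at index exactly one, where drift and noise act on the same time scale and the ODE method fails. It behaves like a decreasing-step approximation of an ergodic jump process, as studied by Panloup [19].

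**Confined Lévy processes.** Stationary laws of Lévy processes reflected at two barriers are surveyed in [3]. For stable flights in a box they are beta distributions [8]. Those processes have constant coefficients. Here both coefficients depend on the state, and their relation produces the effect we study.

**Classical tools.** We solve the stationary equation by Carleman's method for singular integral equations [7, 17]. The resulting exponential formula is the Markov–Krein correspondence [12]. An unprojected step of (1.1) turns out to be one of Boole's Lebesgue-measure-preserving maps [6]. Their action on Cauchy laws is described by Letac [14], and the iteration of a single such map by Aaronson [1]. Aizenman and Warzel [2] explain why sums of random simple poles are Cauchy distributed. We know of no earlier application of these maps to policy gradient.

### 1.3. Contributions

Let $T_n=\sum_{k<n}\alpha_k$ and $\lambda_n=\varepsilon_nN_n/\alpha_n$.

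*(i) The limit law.* If $\lambda_n\to0$, the iterates have an explicit limit law (Theorem 5.1). It is uniform for $I=\Lambda$ and strictly log-convex for every smaller interval (Corollary 5.2).

*(ii) Robbins–Monro at tail index one.* Behind (i) is a closed-form limit law for arbitrary Hölder drift and positive Hölder jump intensity, valid for all batch sizes (Theorem 4.3).

*(iii) Smoothing and projection.* Convergence to $K^*$ is restored when $\lambda_n\to\infty$ and is impossible when $\lambda_n$ is bounded (Theorem 5.4). Without projection, the probability of holding a stabilizing gain is $O(T_n^{-1/2})$ (Theorem 5.5).

**Table 1.** Behavior of (1.1) when $\alpha_n\to0$, $\varepsilon_n\to0$ and $T_n\to\infty$. The first row also assumes $\alpha_n\log^2N_n\to0$.

| Projection set | Smoothing | Limit | Reference |
|---|---|---|---|
| $\Lambda$ | $\lambda_n\to0$ | uniform law | Corollary 5.2 |
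| interior interval | $\lambda_n\to0$ | log-convex density | Theorem 5.1 |
| basin of $K^*$ | $\lambda_n$ bounded | no convergence to $K^*$ | Theorem 5.4 |
| basin of $K^*$ | $\lambda_n\to\infty$ | $K^*$ | Theorem 5.4 |
| $\mathbb R$ | none | $K_n/\sqrt{2T_n}\to$ Cauchy | Theorem 5.5 |

### 1.4. Paper organization and notation

Section 2 derives the conjugacy. Section 3 studies the limiting generator, Section 4 compares it with one step of the algorithm, and Section 5 proves the results in Table 1. Section 6 concludes. Appendix A contains the proof of Lemma 3.2.

We write $\mathbb H$ for the upper half-plane, $I^\circ$ for the interior of $I$, and $\Rightarrow$ for convergence in law. Constants $c,C>0$ may change from line to line. For integrable $g$ of compact support, set
$$\mathcal Cg(z)=\int\frac{g(y)}{y-z}\,dy,\qquad Hg(x)=\mathrm{PV}\!\int\frac{g(y)}{y-x}\,dy .$$
We use the Plemelj–Privalov theorem [17] in the following form.

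**(P)** Let $0<\gamma<1$. If $g$ is $\gamma$-Hölder on an open interval, then $\mathcal Cg$ extends to that interval from either half-plane as a locally $\gamma$-Hölder function, with $\mathcal Cg(x\pm i0)=Hg(x)\pm i\pi g(x)$. For $g$ supported in a fixed compact set, $\sup|\mathcal Cg|\le C\|g\|_{C^\gamma(\mathbb R)}$.

## 2. Problem formulation and the conjugacy

### 2.1. The cost as a logarithmic potential

**Assumption 2.1.** The density $\rho$ is Lipschitz and strictly positive on $[b_{\min},b_{\max}]\subset(0,\infty)$, and is zero elsewhere.

This is weaker than the hypotheses of [18] and is in force for all statements about (1.1). The samples $B_{n,i}$ are independent. The initial gain $K_0\in I$ and the parameters $\alpha_n>0$, $N_n\ge1$, $\varepsilon_n\ge0$ are deterministic. Except in Theorem 5.5, we assume
$$\alpha_n\to0,\qquad T_n\to\infty.\tag{2.1}$$

Let $Y=-1/B$, the gain that would bring the state to zero in one step. Its density $q(y)=y^{-2}\rho(-1/y)$ is Lipschitz and positive on
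$$\Lambda=[k_-,k_+]=[-1/b_{\min},-1/b_{\max}].$$
Since $1+Bx=B(x-Y)$,
$$J(x)=\mathbb E\log B+\int_\Lambda q(y)\log|x-y|\,dy,\qquad \psi(B;x,\varepsilon)=\frac{x-Y}{(x-Y)^2+\varepsilon^2Y^2}.\tag{2.2}$$
Thus $J$ is continuous on $\mathbb R$, and on $\Lambda^\circ$
$$J'(x)=-Hq(x)=q(x)\log\frac{x-k_-}{k_+-x}+\int_\Lambda\frac{q(y)-q(x)}{x-y}\,dy.\tag{2.3}$$
The last integral is bounded. Also, $J$ decreases to the left of $\Lambda$ and increases to its right. Hence every local minimizer $K^*$ lies in $\Lambda^\circ$.

### 2.2. Drift and jump intensity

**Definition 2.2 (Cauchy-type oracle).** A measurable family of real random variables $(Z_x)_{x\in A}$, with $A$ compact, is of *Cauchy type* if there are continuous functions $\beta$ (the *drift*) and $q$ (the *intensity*) such that, uniformly on $A$ as $t\to\infty$,
$$t\,\mathbb P(Z_x>t)\to q(x),\qquad t\,\mathbb P(Z_x<-t)\to q(x),\qquad \mathbb E[Z_x;|Z_x|\le t]\to\beta(x).$$

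**Proposition 2.3 (conjugacy).** On each compact subset of $\Lambda^\circ$, the raw gradient $Z_x=1/(x-Y)$ is of Cauchy type. Its drift is $J'$ and its intensity is the density $q$. Moreover, $G(z)=\mathbb E(z-Y)^{-1}$ satisfies
$$G(x+i0)=J'(x)-i\pi q(x),\qquad x\in\Lambda^\circ.\tag{2.4}$$

*Proof.* The two tail events are $Y\in(x-1/t,x)$ and $Y\in(x,x+1/t)$. For large $t$, the truncated mean differs from the principal value (2.3) by at most $2\,\mathrm{Lip}(q)/t$. Identity (2.4) is (P) applied to $G=-\mathcal Cq$. ∎

## 3. The limiting generator and its invariant law

In this section $I=[l,r]$, and $(\beta,q)$ is any *admissible* pair. This means that:

- $q$ is continuous and positive on $I$;
- $\beta$ and $q$ are locally $\frac12$-Hölder on $I^\circ$;
- $|\beta(x)|\le C\log(2+1/\mathrm{dist}(x,\partial I))$.

By (2.3) and (P), the pair $(J',q)$ is admissible on every $I\subseteq\Lambda$.

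Let $\mathcal D$ consist of the real $f\in C^1(\mathbb R)$ whose derivative is $\frac12$-Hölder and compactly supported in $I^\circ$. These functions satisfy $f\circ\Pi_I=f$, and their restrictions are dense in $C(I)$. Define
$$Lf=-\beta f'+q\,Hf'\in C(I),\qquad f\in\mathcal D.$$

### 3.1. The exponential representation

Define the phase $\xi=\frac1\pi\operatorname{arccot}\frac{\beta}{\pi q}\in(0,1)$, so that $\beta-i\pi q$ has argument $-\pi\xi$. For $z\in\mathbb C\setminus I$, put
$$F_I(z)=\frac1{z-l}\exp\int_I\frac{\xi(y)}{z-y}\,dy=\frac1{z-r}\exp\Big(-\int_I\frac{1-\xi(y)}{z-y}\,dy\Big).\tag{3.1}$$
By (P), on $I^\circ$,
$$F_I(x+i0)=p(x)\big(\beta(x)-i\pi q(x)\big),\qquad p(x)=\frac{\exp\big(\mathrm{PV}\!\int_I\frac{\xi(y)}{x-y}\,dy\big)}{(x-l)\sqrt{\beta(x)^2+\pi^2q(x)^2}}.\tag{3.2}$$

**Lemma 3.1 (representation).** We have $F_I(z)=\int_I q(y)p(y)(z-y)^{-1}dy$ and $\int_Iqp=1$. Moreover, $|F_I(x)|\to\infty$ as $x\downarrow r$ and as $x\uparrow l$.

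*Proof.* Since $\min(\xi,1-\xi)\ge c/(1+|\beta|)$, the integrals of $\xi(y)/|y-e|$ and $(1-\xi(y))/|y-e|$ diverge at both endpoints $e$. As $x\to e$ from outside $I$, the two forms of (3.1) therefore give
$$|F_I(x)|\to\infty,\qquad (x-e)F_I(x)\to0.$$

On $\mathbb H$, the argument of $F_I$ lies between $-\arg(z-r)$ and $-\arg(z-l)$, so $\operatorname{Im}F_I<0$. Also $zF_I(z)\to1$ at infinity. By the Herglotz representation, $F_I(z)=\int(z-y)^{-1}\nu(dy)$ for a probability measure $\nu$. Stieltjes inversion shows that $\nu$ vanishes off $I$ and has density $qp$ on $I^\circ$. The second limit above excludes atoms at the endpoints. ∎

We may therefore define
$$\mu_I(dx)=\frac{p(x)\,dx}{\int_Ip},\qquad \mathcal X=\{\varphi\in C(I):\mu_I(\varphi)=0\}.\tag{3.3}$$
We give $\mathcal X$ the norm $\operatorname{osc}\varphi=\max\varphi-\min\varphi$, which lies between $\|\varphi\|_\infty$ and $2\|\varphi\|_\infty$.

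### 3.2. Uniqueness and contraction

**Lemma 3.2 (range of the generator).** The closure of $L\mathcal D$ in $C(I)$ is $\mathcal X$.

The proof is in Appendix A. Its idea is that if a measure $m$ annihilates $L\mathcal D$, then the Cauchy transform of $qm$, divided by $F_I$, is real on the real line. This forces the quotient to be constant. No boundary condition at $l$ or $r$ is needed.

**Lemma 3.3 (exponential contraction).** The closure $\bar L$ of $L|_{\mathcal D\cap\mathcal X}$ generates a strongly continuous semigroup $(S_t)$ on $\mathcal X$ with $\|S_t\|\le e^{-\kappa t}$, where $\kappa=\min_Iq/|I|$.

*Proof.* Let $f\in\mathcal D\cap\mathcal X$ attain its maximum at $x_+\in I$ and its minimum at $x_-\in I$. Let $\bar f$ be its Lebesgue average over $I$. Since $f'(x_+)=0$, integration by parts gives
$$Lf(x_+)=q(x_+)\int_{\mathbb R}\frac{f(y)-f(x_+)}{(y-x_+)^2}\,dy\le\kappa\big(\bar f-f(x_+)\big).$$
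Similarly, $Lf(x_-)\ge\kappa(\bar f-f(x_-))$. Evaluating at $x_+$ and $x_-$ and subtracting yields
$$\operatorname{osc}\big(sf-(L+\kappa)f\big)\ge s\operatorname{osc}f\qquad(s>0).$$
So $L+\kappa$ is dissipative, and it is densely defined. By Lemma 3.2, $\kappa-(L+\kappa)=-L$ has dense range.

The Lumer–Phillips theorem ([16]; [9, Thm. II.3.15]) states that if $A$ is densely defined and dissipative, and $s-A$ has dense range for some $s>0$, then the closure of $A$ generates a contraction semigroup. Apply it to $A=L+\kappa$. ∎

### 3.3. Implications: from one step to the limit law

The next argument is a variable-step version of the standard semigroup approximation method [15].

**Theorem 3.4 (transfer).** Let $(K_n)$ be a Markov chain on $I$ with transition operators $P_n$. Assume (2.1) and
$$\|P_nf-f-\alpha_nLf\|_\infty=o(\alpha_n)\qquad\text{for each }f\in\mathcal D.\tag{3.4}$$
Then $K_n\Rightarrow\mu_I$. If also $n\alpha_n\to\infty$, then $\frac1n\sum_{k<n}\varphi(K_k)\to\mu_I(\varphi)$ in $L^2$ for every $\varphi\in C(I)$.

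*Proof.* It suffices to consider $\varphi\in\mathcal X$. Fix $\eta>0$.

*Step 1: An approximate solution in $\mathcal D$.* Choose $\varphi_1$ in the domain of $\bar L^2$ with $\operatorname{osc}(\varphi-\varphi_1)\le\eta$. Choose $T>0$ with $e^{-\kappa T}\operatorname{osc}\varphi_1\le\eta$. The path $u(t)=S_t\varphi_1$ solves $\dot u=\bar Lu$ and is $C^1$ in the graph norm of $\bar L$.

In that norm, approximate $u(0)$ by an element of $\mathcal D\cap\mathcal X$, and approximate $\dot u$ uniformly on $[0,T+1]$ by a polygonal path with vertices in $\mathcal D\cap\mathcal X$. Integration gives a $C^1$ path $v$ in a finite-dimensional subspace of $\mathcal D$ such that
$$\|v(0)-\varphi\|_\infty\le2\eta,\qquad \sup_{[T,T+1]}\|v\|_\infty\le2\eta,\qquad\sup_{[0,T+1]}\|\dot v-Lv\|_\infty\le\frac\eta{T+1}.$$

*Step 2: Telescoping.* Condition (3.4) is uniform on bounded subsets of a finite-dimensional space. So there is $m_0$ such that, for $k\ge m_0$, we have $\alpha_k\le1$ and
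$$\|P_kv(t)-v(t+\alpha_k)\|_\infty\le\frac{2\eta\alpha_k}{T+1},\qquad 0\le t\le T+1-\alpha_k.$$
Suppose $j\ge m_0$ and $T_n-T_j\ge T$. Let $m\ge j$ be the last index with $T_n-T_m\ge T$, so that $T_n-T_m\le T+1$. Use the display with $t=T_n-T_{k+1}$ for $m\le k<n$. Since each $P_k$ is a contraction,
$$\|P_m\cdots P_{n-1}v(0)-v(T_n-T_m)\|_\infty\le2\eta.$$
Consequently
$$\|P_j\cdots P_{n-1}\varphi\|_\infty\le6\eta.\tag{3.5}$$
This proves $K_n\Rightarrow\mu_I$.

*Step 3: Averages.* If $\eta n\le j<k<n$ and $k-j\ge\eta n$, then $T_k-T_j\ge\eta\inf_{i\ge\eta n}i\alpha_i$, which tends to infinity. For these pairs and large $n$, (3.5) gives $|\mathbb E\varphi(K_j)\varphi(K_k)|\le6\eta\|\varphi\|_\infty$. The other pairs $j\le k<n$ form a fraction $O(\eta)$ of the total. The second moment of the average is thus eventually $O(\eta)$. ∎

## 4. One-step analysis

### 4.1. General oracles

In the next two lemmas, $(Z_x)_{x\in A}$ is of Cauchy type, and $f\in C^1(\mathbb R)$ has a compactly supported $\frac12$-Hölder derivative. The function
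$$\ell(x,t)=-\beta(x)f'(t)+q(x)Hf'(t)$$
is bounded and continuous on $A\times\mathbb R$.

**Lemma 4.1 (one sample).** As $w\downarrow0$, uniformly on $A\times\mathbb R$,
$$w^{-1}\,\mathbb E[f(t-wZ_x)-f(t)]\to\ell(x,t).$$

*Proof.* Put $u=-wZ_x$, $\chi=\Pi_{[-1,1]}$ and $k_t(s)=f'(t+s)-f'(t)\mathbf 1_{|s|<1}$. Then
$$f(t+u)-f(t)=f'(t)\chi(u)+\int_0^uk_t(s)\,ds.$$
Definition 2.2 gives $w^{-1}\mathbb E\chi(u)\to-\beta(x)$ uniformly, because the two tail terms cancel. By Fubini's theorem,
$$\frac1w\,\mathbb E\int_0^uk_t(s)\,ds=\int_{\mathbb R}\frac{k_t(s)}s\,\theta(s)\,ds,\qquad\theta(s)=\frac{|s|}w\,\mathbb P(u/s>1).$$
The function $\theta$ is uniformly bounded. For each $s_0>0$, it tends to $q(x)$ uniformly in $x\in A$ and $|s|\ge s_0$. Moreover, $|k_t(s)/s|\le C|s|^{-1/2}$ for $|s|<1$, and $\int_{|s|\ge1}|k_t(s)/s|\,ds\le\|f'\|_1$. So the integral converges uniformly to $q(x)\int k_t(s)s^{-1}ds=q(x)Hf'(t)$. ∎

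**Lemma 4.2 (any batch size).** Let $Z_{x,1},Z_{x,2},\dots$ be independent copies of $Z_x$. As $\alpha\downarrow0$, uniformly in $x\in A$ and $N\ge1$,
$$\frac1\alpha\,\mathbb E\Big[f\Big(x-\frac\alpha N\sum_{i\le N}Z_{x,i}\Big)-f(x)\Big]\to\ell(x,x).$$

*Proof.* Set $w=\alpha/N$, $\sigma_j=-w\sum_{i\le j}Z_{x,i}$ and $\Delta(t)=w^{-1}\mathbb E[f(t-wZ_x)-f(t)]$. Adding the samples one at a time, we find that the left side equals
$$\frac1N\sum_{j=0}^{N-1}\mathbb E\,\Delta(x+\sigma_j).\tag{4.1}$$
By Lemma 4.1, $\Delta=\ell(x,\cdot)+o(1)$ uniformly. It remains to show that $\sigma_j$ is small.

Given $d>0$, take a smooth $h\ge0$ with $h(0)=0$ and $h=1$ off $[-d,d]$. The same telescoping and Lemma 4.1, applied to $h$, give for small $\alpha$
$$\mathbb P(|\sigma_j|>d)\le\mathbb Eh(\sigma_j)\le C_d\,jw\le C_d\,\alpha.\tag{4.2}$$
Boundedness and continuity of $\ell$ finish the proof. ∎

**Theorem 4.3 (Robbins–Monro at tail index one).** Let $(Z_x)_{x\in I}$ be of Cauchy type, with $\beta$ and $q>0$ both $\frac12$-Hölder on $I$. Let
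$$x_{n+1}=\Pi_I[x_n-\alpha_n\bar Z_n],$$
where $\bar Z_n$ is the average of $N_n$ fresh independent draws from the oracle at $x_n$. Under (2.1), for every initial point and every sequence $(N_n)$, we have $x_n\Rightarrow\mu_I$, with $\mu_I$ given by (3.2)–(3.3).

*Proof.* For $f\in\mathcal D$ we have $f\circ\Pi_I=f$ and $\ell(x,x)=Lf(x)$. Thus Lemma 4.2 gives (3.4), and Theorem 3.4 applies. ∎

### 4.2. Smoothing and the edges of the support

We return to (1.1), with $\beta=J'$.

**Lemma 4.4 (effect of smoothing).** For all $x\in\mathbb R$, $w>0$ and $\varepsilon\ge0$,
$$\mathbb E\min\big(1,\ w|\psi(B;x,\varepsilon)-\psi(B;x,0)|\big)\le Cw(\varepsilon/w)^{2/3}.$$

*Proof.* By (2.2), the two gradients differ by at most $\varepsilon^2k_-^2|x-Y|^{-3}$. Now use that $q$ is bounded and that $\int_{\mathbb R}\min(1,c|s|^{-3})\,ds=3c^{1/3}$. ∎

**Proposition 4.5 (consistency).** Let $I\subseteq\Lambda$, $\alpha_n\to0$ and $\lambda_n\to0$. If $I$ contains an endpoint of $\Lambda$, assume also that $\alpha_n\log^2N_n\to0$. Then (1.1) satisfies (3.4).

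*Proof.* Fix $f\in\mathcal D$ and drop the index $n$. We have $|f(s)-f(t)|\le C\min(1,|s-t|)$, and $\min(1,|\cdot|)$ is subadditive. By Lemma 4.4 with $w=\alpha/N$, smoothing changes $Pf$ by at most $C\alpha\lambda^{2/3}=o(\alpha)$. So we may take $\varepsilon=0$. If $I\subset\Lambda^\circ$, Proposition 2.3 and Lemma 4.2 give the claim.

Otherwise, choose $d>0$ with $\operatorname{supp}f'\subset[l+3d,r-3d]$. Lemma 4.2 covers $x\in[l+d,r-d]$. Let $x\in[r-d,r]$; the left end is symmetric. Identity (4.1) still holds, and the substitution $u=w/(Y-x)$ gives
$$\Delta(t)=\int_{\mathbb R}\frac{f(t+u)-f(t)}{u^2}\,q(x+w/u)\,du.$$
If $|t-x|\le d$, only $u\le-d$ contributes. For such $u$ and small $w$, the point $x+w/u$ lies in $\Lambda$ and is within $w/d$ of $x$. Hence $\Delta(t)=q(x)Hf'(t)+O(w)$ for these $t$.

Next, $\mathbb E\min(1,w/|Y-x|)\le Cw\log(1/w)$. This gives, for $0<d'<1$,
$$\sup_t|\Delta(t)|\le C\log(1/w),\qquad\mathbb P(|\sigma_j|>d')\le \frac{C\alpha\log(1/w)}{d'}.$$
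Therefore (4.1) equals $q(x)Hf'(x)+o(1)+O(\alpha\log^2(N/\alpha))$, uniformly in $x$. The last term tends to zero. The first is $Lf(x)$, since $f'$ vanishes near $x$. ∎

## 5. Limit laws for policy gradient

### 5.1. The projected algorithm

From now on $\xi=\frac1\pi\operatorname{arccot}\frac{J'}{\pi q}$ on all of $\Lambda^\circ$.

**Theorem 5.1 (limit law).** Let $I=[l,r]\subseteq\Lambda$. Assume (2.1) and $\lambda_n\to0$, which includes the case $\varepsilon_n=0$. If $I$ contains an endpoint of $\Lambda$, assume $\alpha_n\log^2N_n\to0$; otherwise the batch sizes are arbitrary. Then, from every initial gain, $K_n\Rightarrow\mu_I$, where $\mu_I$ has density proportional to $e^{V_I}$ on $I$ and
$$V_I(x)=\int_{k_-}^l\frac{1-\xi(y)}{x-y}\,dy+\int_r^{k_+}\frac{\xi(y)}{y-x}\,dy.\tag{5.1}$$
If $n\alpha_n\to\infty$, then also $\frac1n\sum_{k<n}\varphi(K_k)\to\mu_I(\varphi)$ in $L^2$ for all $\varphi\in C(I)$.

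*Proof.* Proposition 4.5 and Theorem 3.4 give both convergence statements, with the density $p$ of (3.2). We identify $p$ using the conjugacy.

The functions $G$ and $F_\Lambda$ map $\mathbb H$ into the lower half-plane, so their arguments are bounded harmonic functions. By (2.4) and (3.2), both arguments have boundary values $-\pi$ to the left of $\Lambda$, $-\pi\xi$ on $\Lambda^\circ$, and $0$ to the right. They therefore coincide, and $G/F_\Lambda$ is constant. Letting $z\to\infty$ gives $G=F_\Lambda$.

Divide the first form of (3.1) for $I$ by the same form for $\Lambda$, and use
$$\frac{z-k_-}{z-l}=\exp\int_{k_-}^l\frac{dy}{z-y}.$$
The result is $F_I=Ge^{V_I}$. Comparing boundary values through (2.4) and (3.2) gives $p=e^{V_I}$. ∎

Both integrals in (5.1) run over the complement of $I$. The contributions of drift and noise inside $I$ have cancelled.

**Corollary 5.2 (comparison with guessing).** Under the hypotheses of Theorem 5.1:

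(a) If $I=\Lambda$, the limit law is uniform for every $\rho$. If also $n\alpha_n\to\infty$, the averaged gain $\frac1n\sum_{k<n}K_k$ converges in $L^2$ to the midpoint of $\Lambda$.

(b) If $I\ne\Lambda$, the limit density is strictly log-convex. In particular, it has no interior local maximum.

(c) If $I=[K^*-\delta,K^*+\delta]\subset\Lambda^\circ$ for a local minimizer $K^*$, then
$$\lim_{n\to\infty}\mathbb P(|K_n-K^*|\le t)<t/\delta\qquad(0<t<\delta).$$
As $\delta\downarrow0$, the limit law of $(K_n-K^*)/\delta$ tends to the arcsine law $dx/(\pi\sqrt{1-x^2})$.

*Proof.* (a) We have $V_\Lambda=0$.

(b) Both integrands in (5.1) are strictly convex in $x\in I^\circ$, and at least one range of integration is nondegenerate.

(c) By (b), the function $t\mapsto p(K^*+t)+p(K^*-t)$ is even and strictly convex, so it is strictly increasing on $[0,\delta)$. The limiting distribution function of $|K_n-K^*|$ is therefore strictly convex and lies below its chord $t/\delta$.

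Since $J'(K^*)=0$, we have $\xi(K^*)=\frac12$. Then (3.1) gives $\delta F_I(K^*+\delta z)\to(z^2-1)^{-1/2}$ on $\mathbb H$, which is the Cauchy transform of the arcsine law. So the rescaled measure $qp\,dx$ converges to that law. The same holds for $\mu_I$, because $q/q(K^*)\to1$ uniformly on $I$. ∎

**Remark 5.3 (the adaptive closed loop).** Run the algorithm online, with $N_n=1$, $\varepsilon_n=0$, $n\alpha_n\to\infty$, $U_n=K_nX_n$ and $X_0\neq0$. The variables $\log|1+B_nK_n|-J(K_n)$ are martingale differences with bounded variance. Theorem 5.1 therefore gives
$$\tfrac1n\log|X_n|\to\log|a|+\mu_I(J)\quad\text{in probability}.$$
Every plant with $-\mu_I(J)<\log|a|<-\min_IJ$ is thus stabilizable by a gain in $I$, but diverges exponentially under policy gradient.

For example, if $B$ is uniform on $[\frac12,\frac32]$, then for $k\in[\frac23,2]$
$$J(-k)=\tfrac1k\big[(1-\tfrac k2)\log(1-\tfrac k2)+(\tfrac{3k}2-1)\log(\tfrac{3k}2-1)\big]-1.$$
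Numerically, $\min J\approx-1.79$ and $\mu_\Lambda(J)\approx-1.21$, so $a=4$ is such a plant.

### 5.2. The smoothing threshold

**Theorem 5.4 (critical smoothing level).** Let $I\subset\Lambda^\circ$ and $K^*\in I^\circ$, with $(x-K^*)J'(x)>0$ on $I\setminus\{K^*\}$. Assume (2.1) and $\varepsilon_n\to0$.

(a) If $\lambda_n\to\infty$, then $K_n\to K^*$ in $L^2$.

(b) If $\sup_n\lambda_n<\infty$, then $K_n$ does not converge to $K^*$ in probability.

The sign condition holds on the strongly convex basin of [18, Lemma 3.4]. Part (a) is the usual variance calculation, and part (b) shows that the scale it requires is the true one.

*Proof.* (a) We have $\psi=\operatorname{Re}\,(x-(1+i\varepsilon)Y)^{-1}$, and $x/(1+i\varepsilon)\in\mathbb H$ because $x<0$. By (P),
$$\mathbb E\psi=\operatorname{Re}\frac{G(x/(1+i\varepsilon))}{1+i\varepsilon}\to J'(x)$$
uniformly on $I$. By (2.2), $\mathbb E\psi^2\le\mathbb E[((x-Y)^2+\varepsilon^2k_+^2)^{-1}]\le C/\varepsilon$. The unprojected increment therefore has second moment at most $C\alpha_n^2+C\alpha_n/\lambda_n=o(\alpha_n)$.

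Let $e_n=\mathbb E(K_n-K^*)^2$. Since projection does not increase the distance to $K^*$,
$$e_{n+1}\le e_n-2\alpha_n\mathbb E[(K_n-K^*)J'(K_n)]+o(\alpha_n).$$
For each $\eta>0$ there is $c_\eta>0$ with $(x-K^*)J'(x)\ge c_\eta((x-K^*)^2-\eta)$ on $I$. Hence
$$e_{n+1}-\eta\le(1-2c_\eta\alpha_n)(e_n-\eta)+o(\alpha_n),$$
and (2.1) gives $\limsup e_n\le\eta$.

(b) Let $\bar\lambda=\sup\lambda_n$, $w=\alpha_n/N_n$ and $u=-w\psi(B;x,\varepsilon_n)$, with $x\in I$ and $n$ large. For each test function $h$ of the kind allowed in Lemma 4.1, that lemma and Lemma 4.4 give
$$|\mathbb E[h(t+u)-h(t)]|\le C_hw\qquad(t\in\mathbb R).\tag{5.2}$$
So (4.2) also holds for partial sums of the smoothed increments.

Put $q_0=\min_\Lambda q$. The event $w\le|x-Y|\le2w$ has probability at least $2q_0w$. On it, (2.2) gives $|u|\ge c_0:=(4+\bar\lambda^2k_-^2)^{-1}$.

Choose $0<d\le c_0/5$ with $[K^*-3d,K^*+3d]\subset I^\circ$. Take $f\in\mathcal D$ with $0\le f\le1$, such that $f(t)=0$ for $|t-K^*|\le2d$ and $f(t)=1$ for $|t-K^*|\ge3d$. Then
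$$\mathbb E[f(t+u)-f(t)]\ge2q_0w\qquad\text{for }|t-K^*|\le2d.$$
Telescope as in (4.1), using (4.2) and (5.2). For large $n$, we obtain $P_nf-f\ge q_0\alpha_n$ within distance $d$ of $K^*$, and $P_nf-f\ge-C\alpha_n$ on all of $I$.

If $K_n\to K^*$ in probability, then eventually $\mathbb Ef(K_{n+1})-\mathbb Ef(K_n)\ge q_0\alpha_n/2$. Since $T_n\to\infty$, this contradicts $f\le1$. ∎

### 5.3. The unprojected algorithm

Removing the projection does not rescue the algorithm.

**Theorem 5.5 (spreading).** Run (1.1) with $I=\mathbb R$, $\varepsilon_n=0$, and arbitrary $\alpha_n>0$ and $N_n\ge1$.

(a) For $n\ge1$, the gain $K_n$ has a density bounded by $C/\sqrt{1+T_n}$, where $C$ depends only on $\rho,K_0,\alpha_0,N_0$.

(b) If $\sup\alpha_n<\infty$ and $T_n\to\infty$, then $K_n/\sqrt{2T_n}$ converges in total variation to the standard Cauchy law.

By (a), no schedule converges to $K^*$, even from $K_0=K^*$. Since the stabilizing region is bounded, $K_n$ belongs to it with probability $O(T_n^{-1/2})$.

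*Proof.* *Step 1: Cauchy laws are preserved.* With $w_n=\alpha_n/N_n$, the update is $K_{n+1}=\Phi_n(K_n)$ for the Boole map
$$\Phi_n(z)=z-w_n\sum_i\frac1{z-Y_{n,i}}.$$
It maps $\mathbb H$ into itself and is real on $\mathbb R$ away from its poles. Let $\mathsf C_z$ be the Cauchy law with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$. Poisson's formula for the bounded analytic functions $e^{it\Phi_n}$, $t>0$, shows that $\Phi_n$ carries $\mathsf C_z$ to $\mathsf C_{\Phi_n(z)}$ (cf. [14]). Thus a chain started from $\mathsf C_{z_1}$ at time $1$ has conditional law $\mathsf C_{z_n}$ given the subsequent samples, where $z_{n+1}=\Phi_n(z_n)$.

*Step 2: The scale grows.* Write $z_n=x_n+iy_n$, $\bar k=|k_-|$ and $c_n=w_n\sum_i|z_n-Y_{n,i}|^{-2}$. Then
$$y_{n+1}=(1+c_n)y_n,\qquad|x_{n+1}|+\bar k\le(1+c_n)(|x_n|+\bar k).$$
So $(|x_n|+\bar k)/y_n$ never exceeds its initial value $R$, and $|z_n-Y_{n,i}|^2\le(1+R^2)y_n^2$. It follows that
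$$y_{n+1}^2\ge y_n^2+\frac{2\alpha_n}{1+R^2}.\tag{5.3}$$

*Step 3: Proof of (a).* Each first-step increment $w_0/(Y_{0,i}-K_0)$ has density $w_0u^{-2}q(K_0+w_0/u)$. This vanishes near $u=0$, so it is at most $C/(1+u^2)$. Convolutions of Cauchy densities are Cauchy, and any two Cauchy densities have bounded ratio. Hence the law of $K_1$ is dominated by a multiple of $\mathsf C_i$. By Step 1 with $z_1=i$, the conditional density of $K_n$ is at most $C/y_n$. Now apply (5.3).

*Step 4: Proof of (b).* Fix any $z_1\in\mathbb H$. We have $|x_{n+1}-x_n|\le\alpha_n/y_1$, and this increment points toward the origin when $|x_n|>\bar k$. So $x_n$ is bounded, while $y_n\to\infty$ by (5.3). Hence $c_n\sim\alpha_n/y_n^2\to0$ and
$$y_{n+1}^2-y_n^2=(2+o(1))\alpha_n.$$
Thus $z_n/\sqrt{2T_n}\to i$ for every sample sequence. Scheffé's lemma and dominated convergence prove (b) whenever the law at time $1$ is a mixture of Cauchy laws.

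The actual law of $K_1$ has a density, so it is the total-variation limit of its convolutions with $\mathsf C_{ih}$ as $h\downarrow0$. These are such mixtures. Since Markov transitions contract total variation, (b) follows. ∎

## 6. Conclusion

### 6.1. Summary

In log-growth control, the pole that shapes the cost also generates the gradient noise, and the two effects cancel in equilibrium. Plain policy gradient becomes uniform on $\Lambda$, does worse than guessing on a basin centered at the optimum, and disperses on the line. Larger batches and smaller steps do not change the projected limit law. A modification of the gradient, such as the one in [18], is therefore needed even for consistency.

### 6.2. Limitations

*(L1) No discrete-time rate.* Lemma 3.3 gives an exponential rate for the limiting semigroup. We have not quantified the discretization error in Theorem 5.1.

*(L2) Projection sets.* We treat $I\subseteq\Lambda$ and $I=\mathbb R$. Bounded intervals on which $q$ vanishes somewhere are not covered.

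*(L3) The critical window.* When $\lambda_n\to\lambda\in(0,\infty)$, we exclude convergence to $K^*$ but do not identify a limit law.

### 6.3. Future directions

With several actuators, a single-sample step is $K\mapsto K-\alpha B/(1+B^\top K)$ on $\mathbb R^d$. It acts as a Boole map on each line parallel to $B$, so it still preserves Lebesgue measure. It is natural to ask which projection sets then produce a uniform limit.

## Appendix A. Proof of Lemma 3.2

Write $F=F_I$.

*Step 1: $L\mathcal D\subset\mathcal X$.* Let $f\in\mathcal D$ and $g=f'$. By (P), $\operatorname{Re}\mathcal Cg(x-ih)\to Hg(x)$ uniformly on $I$ as $h\downarrow0$. Lemma 3.1, Fubini's theorem and (3.2) give
$$\int_Iqp\,Hg\,dx=\lim_{h\downarrow0}\int g(y)\operatorname{Re}F(y+ih)\,dy=\int_I g\beta p\,dy.$$
Hence $\mu_I(Lf)=0$.

By the Hahn–Banach theorem, it remains to show that every finite signed measure $m$ on $I$ that annihilates $L\mathcal D$ is a multiple of $\mu_I$. Given such an $m$, define
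$$M(z)=\int_I\frac{q(x)\,m(dx)}{z-x},\qquad D=1/F,\qquad W=MD.$$
The function $W$ is holomorphic off $I$, is bounded at infinity, and satisfies $W(\bar z)=\overline{W(z)}$. On bounded sets, $|M|\le C/|\operatorname{Im}z|$, and Lemma 3.1 gives $|F|\ge|\operatorname{Im}F|\ge c|\operatorname{Im}z|$. So on bounded sets
$$|W(z)|\le C|\operatorname{Im}z|^{-2}.\tag{A.1}$$

*Step 2: $W$ has real boundary values on $I^\circ$.* By (P), $D$ is locally $\frac12$-Hölder on $\mathbb H\cup I^\circ$, with boundary value
$$D_+=\frac{\beta+i\pi q}{p\,(\beta^2+\pi^2q^2)}.$$
Fix a real $\phi\in C_c^\infty(I^\circ)$ and put $\phi_h=\phi\,D(\cdot+ih)$. These functions are bounded in $C^{1/2}$ and converge uniformly to $\phi D_+$, so they converge in $C^{1/4}$. By Fubini's theorem and (P),
$$\int\phi(y)W(y+ih)\,dy=\int_I\mathcal C\phi_h(x-ih)\,q(x)\,m(dx)\longrightarrow\int_I\big[H(\phi D_+)-i\pi\phi D_+\big]\,q\,dm.$$
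The function $g=\phi\operatorname{Im}D_+$ is the derivative of some $f\in\mathcal D$, and $\pi q\phi\operatorname{Re}D_+=\beta g$. The imaginary part of the limit is therefore
$$\int_I(qHg-\beta g)\,dm=\int_ILf\,dm=0.$$
By the symmetry of $W$, its distributional boundary values from above and below agree on $I^\circ$.

*Step 3: Removing the singularities.* A function that is holomorphic on both sides of a real interval, grows at most like a power of $1/|\operatorname{Im}z|$, and has equal distributional boundary values extends holomorphically across the interval [11, Thm. 3.1.12]. So $W$ is holomorphic on $\mathbb C\setminus\{l,r\}$.

The mean of $\log(1/|\operatorname{Im}\zeta|)$ over any disc of radius $s$ is at most $\log(1/s)+C$. For $z$ near $r$, apply the sub-mean inequality to $\log|W|$ on the disc with center $z$ and radius $|z-r|/2$. With (A.1), this gives $|W(z)|\le C|z-r|^{-2}$. Thus $r$ is at worst a pole.

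As $x\downarrow r$, the product $(x-r)M(x)$ is bounded, while $D(x)\to0$ by Lemma 3.1. Hence $(x-r)W(x)\to0$, which rules out a pole. The same argument applies at $l$.

*Step 4: Conclusion.* By Liouville's theorem, $W$ is a real constant $c_*$. Then $M=c_*F$. Uniqueness of Cauchy transforms gives $q\,dm=c_*\,qp\,dx$. Since $q>0$ on $I$, the measure $m$ is a multiple of $\mu_I$. ∎
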